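\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Halving Proof of Exponential Eradication for the Networked Competitive Multi-Virus SIR Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the exponential eradication theorem of Zhang, Gracy, Ba\c{s}ar, and Par\'e for the discrete-time networked multi-virus susceptible-infected-recovered (SIR) model. We keep their standing assumptions: the initial states are proportions, the healing rates are positive, and the sampling step is small. First, we note that once the infection vector has halved over a window of time, it halves over every later window of the same length. This proves exponential decay along every trajectory with no Lyapunov function, no eigenvalues, and no spectral hypothesis; the constants depend on the trajectory. Second, under the spectral hypothesis, we obtain constants common to all trajectories from a self-contained version of a known comparison argument. Finally, we reprove the same authors' observability, observer, and feedback theorems in a few lines each, under their respective hypotheses and with standard tools.
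\end{abstract}

\section{Introduction}

An outbreak that leaves its hosts immune uses up the population it needs in order to spread. The SIR model expresses this mechanism, and its networked version describes outbreaks in interacting communities~\cite{mei}. When several strains circulate and each excludes the others, they all draw on one shrinking pool of susceptible individuals. Every strain must then disappear, and the question is how quickly.

Zhang, Gracy, Ba\c{s}ar, and Par\'e~\cite{source,conf} introduced a discrete-time model of this situation. Their basic result, \cite[Theorem~1]{source}, says that a virus dies out exponentially if its state matrix, linearized at the fully susceptible state, has spectral radius less than one. We regard this as the main theorem of~\cite{source}. Its proof takes a diagonal Lyapunov matrix from the theory of positive systems~\cite{rantzer}, expands the increment of the associated quadratic form, bounds the cross terms, and applies an exponential stability theorem.

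The shortest earlier argument that we know for a statement of this kind bounds the infection entrywise by the solution of the linearized system. It appears in~\cite{ahn} and \cite[Proposition~2]{prasse} for susceptible-infected-susceptible (SIS) models, and recently in \cite[Theorem~III.1]{phuc} for an extension of the SIR model. The exponential decay itself then comes from matrix theory, through Gelfand's formula or the Jordan form. For a single virus on a strongly connected network, exponential decay is also known without a threshold hypothesis; see~\cite{mei} in continuous time and, for positive initial susceptible levels, \cite[Theorem~1]{hota} in discrete time. Those works follow the Perron root of the state matrix until it falls below the threshold.

In this paper we compare the trajectory with a time shift of itself. Since the susceptible levels only decrease, a later stretch of the epidemic is driven by smaller matrices than an earlier one. A single halving of the infection therefore repeats forever. The whole proof consists of a telescoping sum and a one-line induction, and it quotes no theorem about matrices. Comparing an orbit with its shift is a familiar device for monotone systems \cite[Chapter~1]{smith}, and \cite[Lemma~4]{prasse} is an instance for the SIS model. We have not seen it used to obtain exponential decay in SIR models.

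\subsection{Paper Contributions}

All results are under Assumptions~\ref{a:init}--\ref{a:step}, the standing assumptions of~\cite{source}.
\begin{enumerate}[label=\roman*)]
\item We prove the conclusion of \cite[Theorem~1]{source} along every trajectory by the halving argument, without a spectral or connectivity hypothesis; see statement~1) of Theorem~\ref{t:main}.
\item The proof in~\cite{source} also yields constants that do not depend on the trajectory. We recover these under the same spectral hypothesis, together with the rates given there; see statement~2) of Theorem~\ref{t:main} and Corollary~\ref{c:rates}.
\item We give short proofs of the other three theorems of~\cite{source}, keeping their numbering and additional hypotheses; see Theorems~\ref{t:obs}--\ref{t:control}.
\end{enumerate}
The new argument is the one in i). Item ii) is the known comparison argument, with Gelfand's formula replaced by a short classical lemma that we prove. Item iii) uses standard techniques.

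\subsection{Paper Outline}

Section~\ref{s:back} sets up the model and the questions. Section~\ref{s:healthy} proves the main theorem. Sections~\ref{s:obs} and~\ref{s:control}, on which that proof does not depend, treat observation and feedback. Section~\ref{s:concl} concludes.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Time $t$ runs over the nonnegative integers. The symbols $\zero$, $\one$, and $I$ stand for the zero vector, the all-ones vector, and the identity matrix. The norm $\|\cdot\|$ is Euclidean, and $\rho(A)$ is the largest modulus of an eigenvalue of $A$. Between vectors or matrices, $\le$ is entrywise, while $\prec$ and $\preceq$ are the definite and semidefinite orders on symmetric matrices. The superscript $k$ labels a virus, and we drop it in proofs where the virus is fixed.

\section{Background}\label{s:back}

This section recalls the model of~\cite{source}, proves the two lemmas that we use, and lists the questions to be answered.

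\subsection{System Model}

There are $n\ge2$ nodes and $m\ge2$ viruses. At node $i$, the proportions of individuals who are susceptible, infected with virus $k$, and recovered are $s_i$, $x_i^k$, and $r_i$. With infection rates $\beta_{ij}^k$, healing rates $\gamma_i^k$, and sampling step $h>0$, they evolve by
\begin{subequations}\label{e:model}
\begin{align}
s_i[t+1]&=\Big(1-h\sum_{k=1}^m\sum_{j=1}^n\beta_{ij}^kx_j^k[t]\Big)s_i[t],\label{e:s}\\
x_i^k[t+1]&=(1-h\gamma_i^k)x_i^k[t]+hs_i[t]\sum_{j=1}^n\beta_{ij}^kx_j^k[t],\label{e:x}\\
r_i[t+1]&=r_i[t]+h\sum_{k=1}^m\gamma_i^kx_i^k[t].\label{e:r}
\end{align}
\end{subequations}

\begin{assumption}\label{a:init}
At each node $i$, the numbers $s_i[0]$, $x_i^1[0],\dots,x_i^m[0]$, $r_i[0]$ are nonnegative and sum to one.
\end{assumption}

\begin{assumption}\label{a:rates}
Every $\beta_{ij}^k$ is nonnegative and every $\gamma_i^k$ is positive.
\end{assumption}

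\begin{assumption}\label{a:step}
At each node $i$, both $h\sum_{k}\sum_{j}\beta_{ij}^k$ and $h\sum_k\gamma_i^k$ are at most one.
\end{assumption}

Since $m\ge2$, these assumptions give $0<h\gamma_i^k<1$.

\begin{lemma}\label{l:inv}
Under Assumptions~\ref{a:init}--\ref{a:step}, all states of~\eqref{e:model} remain in $[0,1]$, and each $s_i[t]$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
Adding the equations shows that the states at each node always sum to one. Suppose that all states lie in $[0,1]$ at time $t$. Then the factors in parentheses in~\eqref{e:s} and~\eqref{e:x} lie in $[0,1]$. Hence $s_i[t+1]\le s_i[t]$, and all states at time $t+1$ are nonnegative, and so at most one.
\end{proof}

\subsection{Preliminaries}

Exponential convergence can be asserted for one trajectory at a time or for all of them at once. We prove both forms.

\begin{definition}\label{d:exp}
Virus $k$ is \emph{eradicated exponentially} along a trajectory if $\|x^k[t]\|\le\alpha\omega^t$ for all $t$, for some $\alpha>0$ and $\omega\in[0,1)$. The eradication is \emph{uniform} if a single such pair $(\alpha,\omega)$ gives
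\begin{equation}\label{e:unif}
\|x^k[t]\|\le\alpha\,\omega^{t-t_0}\|x^k[t_0]\|,\qquad t\ge t_0\ge0,
\end{equation}
for all initial states satisfying Assumption~\ref{a:init}.
\end{definition}

The uniform version is the global exponential stability of \cite[Definition~1]{source} on the state space of the model.

The next lemma is needed only for uniformity and explicit rates. Both the statement and the continuity argument are classical in the theory of nonnegative matrices; compare \cite[Chapter~6]{bp} and \cite[Proposition~2]{rantzer}.

\begin{lemma}\label{l:v}
Let $A$ be a nonnegative square matrix and let $\omega>\rho(A)$. Then $v=(I-A/\omega)^{-1}\one$ satisfies $v\ge\one$ and $Av\le\omega v$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1/\omega]$ the matrix $I-\theta A$ is invertible, so $v(\theta)=(I-\theta A)^{-1}\one$ is continuous. As $v(\theta)=\one+\theta Av(\theta)$, the inequality $v(\theta)\ge\zero$ forces $v(\theta)\ge\one$. Thus the smallest entry of $v(\theta)$ starts at $1$ and never lies in $[0,1)$, so it stays at least $1$. Finally, $Av=\omega(v-\one)$.
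\end{proof}

\subsection{Problem Formulation}

We seek direct answers to the following questions, which go back to~\cite{source}.
\begin{enumerate}[label=(\roman*)]
\item Why does a virus die out exponentially?
\item When is the eradication uniform, and at what rate?
\item When can the individual infection levels be recovered from a measurement that mixes the viruses?
\item How can local feedback enforce a known rate of decay?
\end{enumerate}

\section{Healthy State Analysis}\label{s:healthy}

This section answers questions (i) and (ii). Let $B^k=(\beta_{ij}^k)$, $\Gamma^k=\diag(\gamma_i^k)$, $S[t]=\diag(s_i[t])$, and
\begin{align*}
M^k&=I-h\Gamma^k+hB^k,\\
\tilde M^k[t]&=I-h\Gamma^k+hS[t]B^k.
\end{align*}
Equation~\eqref{e:x} reads $x^k[t+1]=\tilde M^k[t]x^k[t]$, and Lemma~\ref{l:inv} gives
\begin{equation}\label{e:chain}
M^k\ge\tilde M^k[0]\ge\tilde M^k[1]\ge\cdots\ge0.
\end{equation}

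\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:init}--\ref{a:step} hold for~\eqref{e:model}, and fix $k\in[m]$.
\begin{enumerate}[label=\arabic*)]
\item Virus $k$ is eradicated exponentially along every trajectory, with constants that may depend on the trajectory.
\item If $\rho(M^k)<1$, the eradication is uniform. Specifically, \eqref{e:unif} holds for every $\omega\in(\rho(M^k),1)$, with $\alpha=\|(I-M^k/\omega)^{-1}\one\|$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of statement 1)]
Summing~\eqref{e:r} over time and using $0\le r_i\le1$ gives $h\gamma_i\sum_tx_i[t]\le1$. Hence $x[t]\to\zero$.

By~\eqref{e:x} and $h\gamma_i<1$, a positive entry of $x$ stays positive. So there is a time $T$ at which every entry that is not identically zero is positive. Since $x[t]\to\zero$, there is an integer $p\ge1$ such that
\begin{equation}\label{e:half}
x[t+p]\le\tfrac12x[t]
\end{equation}
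holds at $t=T$. If~\eqref{e:half} holds at $t$, then by~\eqref{e:chain},
\[
x[t+p+1]=\tilde M[t+p]\,x[t+p]\le\tfrac12\tilde M[t]\,x[t]=\tfrac12x[t+1].
\]
Thus~\eqref{e:half} holds for all $t\ge T$. Together with $x\le\one$, this gives $x[t]\le2^{\,1-(t-T)/p}\,\one$ for all $t$.
\end{proof}

\begin{proof}[Proof of statement 2)]
Take $v$ from Lemma~\ref{l:v} with $A=M$. We have $x[t_0]\le\|x[t_0]\|\,v$ because $v\ge\one$. Since $x[t+1]\le Mx[t]$ and $Mv\le\omega v$, induction gives
\[
\zero\le x[t]\le\omega^{t-t_0}\|x[t_0]\|\,v.
\]
Taking norms proves~\eqref{e:unif}.
\end{proof}

The first proof uses two features of an SIR epidemic. The total amount of recovery is finite, so the infection halves at least once. Susceptible individuals are never replaced, so it goes on halving at least as fast.

\begin{remark}
The hypothesis $\rho(M^k)<1$ is necessary for uniformity. Start from $x^k[0]=\varepsilon\one$ and $s[0]=(1-\varepsilon)\one$, with all other states zero. For fixed $t$, as $\varepsilon\to0$ we have $S[t]\to I$, and hence $x^k[t]/\varepsilon\to(M^k)^t\one$. So~\eqref{e:unif} forces $(M^k)^t\one\to\zero$ as $t\to\infty$. Since $M^k$ is nonnegative, its powers tend to zero, and $\rho(M^k)<1$.
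\end{remark}

We next recover the rates in \cite[Corollary~1 and Proposition~1]{source}.

\begin{corollary}\label{c:rates}
Let Assumptions~\ref{a:init}--\ref{a:step} hold.
\begin{enumerate}[label=\arabic*)]
\item Suppose that $P\succ0$ has largest eigenvalue $\sigma_2$ and that $P-(M^k)^\top PM^k$ has smallest eigenvalue $\sigma_3>0$. Then the eradication of virus $k$ is uniform with $\omega=\sqrt{1-\sigma_3/\sigma_2}$.
\item If $\epsilon=1-\rho(\tilde M^k[0])$ is positive, then $\|x^k[t]\|\le\alpha e^{-\epsilon t}\|x^k[0]\|$, where $\alpha$ depends only on $\tilde M^k[0]$.
\end{enumerate}
\end{corollary}

\begin{proof}
For 1), we have $0\preceq M^\top PM\preceq P-\sigma_3I\preceq\omega^2P$. So $M$ contracts the norm $(z^\top Pz)^{1/2}$ by the factor $\omega$. Now use $\zero\le x[t]\le M^{t-t_0}x[t_0]$ and the equivalence of norms. For 2), repeat the proof of statement~2) of Theorem~\ref{t:main} with $\tilde M[0]$ in place of $M$ and with $\omega=e^{-\epsilon}>1-\epsilon$.
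\end{proof}

The rate $\epsilon$ is at least the rate $\min_t(1-\rho(\tilde M^k[t]))$ stated in~\cite{source}.

\section{State Observation Model}\label{s:obs}

We turn to question (iii). Node $i$ measures
\begin{equation}\label{e:y}
y_i[t]=\sum_{k=1}^mc_i^kx_i^k[t].
\end{equation}

\begin{assumption}\label{a:c}
Every $c_i^k$ lies in $(0,1]$.
\end{assumption}

In~\cite{source}, the system is called \emph{strongly locally observable} at $s[t]$ if the outputs at times $t,\dots,t+m-1$ determine all the $x_i^k[t]$.

\begin{theorem}\label{t:obs}
Let Assumptions~\ref{a:init}--\ref{a:c} hold. If $\gamma_i^1,\dots,\gamma_i^m$ are distinct at each node $i$, then the system~\eqref{e:model}, \eqref{e:y} is strongly locally observable at $s[t]=\zero$.
\end{theorem}

\begin{proof}
Fix $i$ and put $\lambda_k=1-h\gamma_i^k$. By~\eqref{e:s}, $s_i$ stays zero, so $y_i[t+q]=\sum_k\lambda_k^q\,c_i^kx_i^k[t]$ for $q\ge0$. Fix $k$ and expand the Lagrange polynomial
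\[
\prod_{j\in[m]\setminus\{k\}}\frac{z-\lambda_j}{\lambda_k-\lambda_j}=\sum_{q=0}^{m-1}a_qz^q.
\]
It equals one at $\lambda_k$ and zero at the other $\lambda_j$. Hence $x_i^k[t]=(c_i^k)^{-1}\sum_{q=0}^{m-1}a_qy_i[t+q]$.
\end{proof}

For general susceptible levels, \cite{source} uses a Luenberger observer with diagonal gains $L^k$, in which neighbors exchange estimates without delay or error. With $C^k=\diag(c_i^k)$, it is
\begin{align}
\hat x^k[t+1]={}&\big(I-h\Gamma^k+h\diag(\hat s_i[t])B^k\big)\hat x^k[t]\nonumber\\
&+L^k\Big(y[t]-\sum_{j=1}^mC^j\hat x^j[t]\Big),\label{e:observer}
\end{align}
where $\hat s_i[t]=1-\sum_k\hat x_i^k[t]-h\sum_{q=0}^t\sum_k\gamma_i^k\hat x_i^k[q]$. Let $e^k=x^k-\hat x^k$ and $F^k=M^k-L^kC^k$, and define the remainder $w^k$ by
\[
e^k[t+1]=F^ke^k[t]+w^k[t].
\]
As in~\cite{source}, a bound on the remainder is assumed.

\begin{assumption}\label{a:lip}
There is a constant $l^k\ge0$ with $\|w^k[t]\|\le l^k\|e^k[t]\|$ for all $t$.
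\end{assumption}

\begin{theorem}\label{t:observer}
Let Assumption~\ref{a:lip} hold for virus $k$. Suppose that a symmetric $Q\succ0$ and a number $\tau>0$ satisfy $R:=\tau I-Q\succ0$ and
\[
N:=Q-\tau(l^k)^2I-(F^k)^\top(Q+QR^{-1}Q)F^k\succ0.
\]
Then the error $e^k[t]$ of the observer~\eqref{e:observer} tends to zero exponentially.
\end{theorem}

These are the two matrix inequalities of \cite[Theorem~3]{source}, with their signs reversed. The proof completes a square, as is customary for Lipschitz observers; see, for example, \cite{am}.

\begin{proof}
Write $a=Fe[t]$ and $w=w[t]$. Expanding the inequality $(w-R^{-1}Qa)^\top R\,(w-R^{-1}Qa)\ge0$ and then using Assumption~\ref{a:lip} gives
\begin{align*}
(a+w)^\top Q(a+w)&\le a^\top(Q+QR^{-1}Q)a+\tau\|w\|^2\\
&\le e[t]^\top(Q-N)e[t].
\end{align*}
Choose $\delta\in(0,1)$ with $\delta Q\preceq N$. Since $a+w=e[t+1]$, we obtain $e[t]^\top Qe[t]\le(1-\delta)^te[0]^\top Qe[0]$.
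\end{proof}

\begin{remark}
The hypotheses imply $\tau(l^k)^2I\prec Q\prec\tau I$, so they can hold only if $l^k<1$. In particular, the theorem does not cover the value $l^k=10^{10}$ used in the simulations of~\cite{source}.
\end{remark}

\section{Distributed Feedback Control}\label{s:control}

For question (iv), the controller of~\cite{source} replaces the healing rate of virus $k$ in~\eqref{e:model} by
\begin{equation}\label{e:control}
\tilde\gamma_i^k[t]=\gamma_i^k+s_i[t]\sum_{j=1}^n\beta_{ij}^k.
\end{equation}
We list Assumption~\ref{a:init} among the hypotheses below; it is left implicit in \cite[Theorem~4]{source}.

\begin{theorem}\label{t:control}
Let Assumptions~\ref{a:init}--\ref{a:step} hold. Apply~\eqref{e:control} to one or more viruses, and suppose that each of them satisfies $h\tilde\gamma_i^k[t]\le1$ for all $i$ and $t$. Then, for each controlled virus $k$ and $\mu=h\min_i\gamma_i^k$,
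\[
\|x^k[t]\|\le\sqrt n\,e^{-\mu t}\|x^k[0]\|.
\]
\end{theorem}

\begin{proof}
The induction in Lemma~\ref{l:inv} needs only that the current healing rates lie in $[0,1/h]$, so it applies to the controlled system. In~\eqref{e:x}, $x_i[t+1]$ is now a combination of the entries of $x[t]$ with nonnegative weights that sum to $1-h\gamma_i$. Hence $\max_ix_i[t+1]\le(1-\mu)\max_ix_i[t]$. Iterate, and use $1-\mu\le e^{-\mu}$ and $\max_ix_i\le\|x\|\le\sqrt n\max_ix_i$.
\end{proof}

\begin{remark}
The proofs of \cite[Proposition~1 and Theorem~4]{source} use the inequality $\|Az\|\le\rho(A)\|z\|$, which can fail for nonsymmetric $A$, and arrive at bounds with constant one. The stated rates are correct by Corollary~\ref{c:rates} and Theorem~\ref{t:control}, but that constant cannot be kept. Take $n=m=2$, $h=1$, all healing rates $0.01$, $\beta_{12}^1=0.5$, and all other infection rates zero. Start from $s[0]=(1,0)^\top$ and $x^1[0]=(0,1)^\top$. Then $\rho(\tilde M^1[t])=0.99$ for all $t$. With or without the controller, $x^1[1]=(0.5,0.99)^\top$, whose norm exceeds $\|x^1[0]\|$.
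\end{remark}

\section{Conclusion}\label{s:concl}

Under the standing assumptions of the model, we have derived exponential eradication along every trajectory from the finiteness of recovery and the monotonicity of the susceptible levels. The condition $\rho(M^k)<1$ is exactly what makes the constants uniform over initial states. The observability, observer, and feedback theorems of~\cite{source} follow, under their own hypotheses, from interpolation, a completed square, and a weighted average.

The halving argument does not estimate the time $T$ or the window $p$. It would be useful to bound them in terms of the parameters and the initial state when $\rho(M^k)\ge1$.

\begin{thebibliography}{11}

\bibitem{mei}
W.~Mei, S.~Mohagheghi, S.~Zampieri, and F.~Bullo, ``On the dynamics of deterministic epidemic propagation over networks,'' \emph{Annual Reviews in Control}, vol.~44, pp.~116--128, 2017.

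\bibitem{source}
C.~Zhang, S.~Gracy, T.~Ba\c{s}ar, and P.~E. Par\'e, ``Analysis, control, and state estimation for the networked competitive multi-virus SIR model,'' arXiv:2305.09068, 2023.

\bibitem{conf}
C.~Zhang, S.~Gracy, T.~Ba\c{s}ar, and P.~E. Par\'e, ``A networked competitive multi-virus SIR model: Analysis and observability,'' \emph{IFAC-PapersOnLine}, vol.~55, no.~13, pp.~13--18, 2022.

\bibitem{rantzer}
A.~Rantzer, ``Distributed control of positive systems,'' in \emph{Proc. 50th IEEE Conference on Decision and Control and European Control Conference}, 2011, pp.~6608--6611.

\bibitem{ahn}
H.~J. Ahn and B.~Hassibi, ``Global dynamics of epidemic spread over complex networks,'' in \emph{Proc. 52nd IEEE Conference on Decision and Control}, 2013, pp.~4579--4585.

\bibitem{prasse}
B.~Prasse and P.~Van Mieghem, ``The viral state dynamics of the discrete-time NIMFA epidemic model,'' arXiv:1903.08027, 2019.

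\bibitem{phuc}
N.~H. Phuc, D.~K. Ly, and H.~P. Dung, ``A novel approach for the SDIR epidemic model on online social networks,'' arXiv:2609.33682, 2026.

\bibitem{hota}
A.~R. Hota, J.~Godbole, and P.~E. Par\'e, ``A closed-loop framework for inference, prediction and control of SIR epidemics on networks,'' arXiv:2006.16185, 2020.

\bibitem{smith}
H.~L. Smith, \emph{Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems}. American Mathematical Society, 1995.

\bibitem{bp}
A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{am}
M.~Abbaszadeh and H.~J. Marquez, ``LMI optimization approach to robust $H_\infty$ observer design and static output feedback stabilization for discrete-time nonlinear uncertain systems,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~19, no.~3, pp.~313--340, 2009.

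\end{thebibliography}
\end{document}
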